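# Scale-Invariant Semialgebraic Relaxations Whose Local Minimizers Have B-Stationary Limits: A Characterization for Analytic Data under MPEC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for mathematical programs with complementarity constraints replace the complementarity set by an approximation $\epsilon K$, where $K$ is a fixed planar set. We determine all closed semialgebraic $K$ with the following property: for every problem with real analytic data, every accumulation point of local minimizers of the relaxed problems at which the MPEC-LICQ holds is B-stationary. The characterization has three parts. The set $K$ contains the two half-axes and lies in the nonnegative quadrant. The components of its complement in the quadrant are convex, with curvature locally bounded away from zero. Its two arms narrow like $t^{-p}$ with a common exponent $0<p\le 1$. The Lin–Fukushima relaxation lacks the property, even for a strictly convex quadratic objective. If its shift $\epsilon$ is replaced by $\epsilon^r$ with rational $r\ge1$, the property holds exactly when $r\ge 2$.

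**Key words.** Complementarity constraints, relaxation, MPEC-LICQ, B-stationarity, curve selection.

## 1 Introduction

In [1], Lin and Fukushima studied the problem

$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad (G_i(z),H_i(z))\in\mathcal C,\quad i=1,\dots,m, \tag{1}$$

where $\mathcal C=\{(a,b): a\ge0,\ b\ge0,\ ab=0\}$, by means of the relaxation

$$ab\le\epsilon^2,\qquad (a+\epsilon)(b+\epsilon)\ge\epsilon^2. \tag{2}$$

Under the MPEC-LICQ, their Theorem 3.4 gives an M-stationary limit when the Hessians of the Lagrangians are uniformly bounded below on the tangent spaces. This covers local minimizers of the relaxed problems. Their Theorem 3.5 gives a B-stationary limit, but it needs a lower bound on the whole space, which local minimality does not supply.

The theory of other schemes has a similar gap. Scholtes [2] passes from M- to B-stationarity by assuming that the biactive multipliers do not vanish, and Fukushima and Pang [3] assume an asymptotic nondegeneracy of the iterates. The basic guarantees for the schemes in [4, 5, 6] are C- or M-stationarity; see [7]. The recent analyses [8, 9] also rely on nonvanishing multipliers, and [9] contains an example in which strong stationarity is lost in the limit. The method in [10] reaches B-stationary points by also solving linear programs with complementarity constraints.

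The sets used in [1]–[6] are all dilations $\epsilon K$ of a fixed set $K$. We therefore ask a question about the relaxation itself: *for which sets $K$ does local minimality alone force B-stationarity of the limit?*

We answer this question for closed semialgebraic $K$, real analytic data, and limits satisfying the MPEC-LICQ. Three geometric conditions, stated in Section 2, are shown in Section 3 to be necessary and sufficient. If one of them fails, there is a counterexample with a polynomial objective and at most three affine complementarity pairs. In particular, a scheme of this class cannot round off the corner of $\mathcal C$, as (2) does. It also cannot be too tight: the relaxation $a,b\ge0$, $ab(a+b)\le\epsilon^3$ fails although its curved boundary is smooth and has positive curvature. Section 4 applies the characterization to the known schemes and shows how to repair (2) by giving up scale invariance.

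We borrow three classical ideas. These are curve selection along a solution path (see, e.g., [11]), the second-order inequality of comparative statics [12], and Tietze's local test for convexity (see [13]).

## 2 Preliminaries

A *shape* is a closed semialgebraic set $K\subset\mathbb R^2$ such that $\epsilon K\to\mathcal C$ in the Painlevé–Kuratowski sense as $\epsilon\downarrow0$. We do not assume that $K$ contains $\mathcal C$ or that the sets $\epsilon K$ are nested. The relaxed problem is

$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad (G_i(z),H_i(z))\in\epsilon K,\quad i=1,\dots,m. \tag{3}$$

Let $\bar z$ be feasible for (1). A pair $i$ is *biactive* if $G_i(\bar z)=H_i(\bar z)=0$. The *MPEC-LICQ* holds at $\bar z$ if the components of $g,h,G,H$ that vanish at $\bar z$ have linearly independent gradients there. In that case, by [14], $\bar z$ is *B-stationary* if and only if

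$$\nabla f(\bar z)+\nabla g(\bar z)\lambda+\nabla h(\bar z)\mu-\nabla G(\bar z)u-\nabla H(\bar z)v=0 \tag{4}$$

for multipliers that vanish on the inactive components and satisfy $\lambda\ge0$ and $u_i,v_i\ge0$ for all biactive $i$.

**Definition 2.1.** A relaxation has *property (B)* if the following holds for every problem (1) with real analytic data. Whenever $\epsilon_k\downarrow0$ and $z^k$ is a local minimizer of the relaxed problem with $\epsilon=\epsilon_k$, every accumulation point of $\{z^k\}$ at which the MPEC-LICQ holds is B-stationary.

We use the following facts from [15, 16]. Sets defined by first-order formulas from polynomials and from analytic functions restricted to compact boxes are globally subanalytic. Such a set has finitely many components, and each point of its closure is the limit of a globally subanalytic curve in the set. A globally subanalytic function $\phi(\epsilon)$ is a convergent Puiseux series for small $\epsilon>0$. Thus either $\phi\equiv0$, or $\phi\sim c\epsilon^\rho$ with $c\ne0$ and a rational *order* $\rho$. In the latter case,

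$$D\phi=(\rho+o(1))\phi,\qquad\text{where } D=\epsilon\,\frac{d}{d\epsilon}. \tag{5}$$

Far from the origin, a shape consists of two arms whose directions tend to the positive half-axes. For large $t$, put

$$\kappa_1(t)=\max\{a:(a,t)\in K,\ |a|\le t\},\qquad \kappa_2(t)=\max\{b:(t,b)\in K,\ |b|\le t\}.$$

The sets on the right are nonempty for arbitrarily large $t$, and hence for all large $t$ by semialgebraicity. Their elements are $o(t)$. So each $\kappa_j$ either vanishes for large $t$ or has the form

$$\kappa_j(t)=t^{-p_j}\phi_j(t^{-1/M}),\qquad c_j:=\phi_j(0)\ne0, \tag{6}$$

with $\phi_j$ analytic near $0$, $M$ a positive integer, and $p_j>-1$ rational. We consider the following conditions.

- **(A1)** $\mathcal C\subset K\subset\mathbb R^2_+$.
- **(A2)** Each component of $\mathbb R^2_+\setminus K$ is convex. The curvature of its boundary, which is defined outside a finite set, is bounded away from zero on bounded sets.
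- **(A3)** $\kappa_j(t)\sim c_jt^{-p}$ for $j=1,2$, with $c_j>0$ and a common exponent $p\in(0,1]$.

A *test problem* is a problem (1) without $g$ and $h$ in which $f$ is a polynomial and each $G_i,H_i$ is a coordinate or the constant $1$, no coordinate being used twice. The MPEC-LICQ holds at all of its feasible points.

We construct local minimizers of relaxed test problems by substitution. Put

$$A(\epsilon,b)=\epsilon\,\kappa_1(b/\epsilon).$$

If $b/\epsilon$ is large, then $(A(\epsilon,b),b)\in\epsilon K$, and all nearby points $(a',b')\in\epsilon K$ satisfy $a'\le A(\epsilon,b')$. Hence, if the objective decreases in $a$, a local minimizer of the problem obtained by substituting $a=A(\epsilon,b)$ gives a local minimizer of (3). The same reasoning applies to any boundary arc that has $K$ locally on one side.

## 3 Convergence Analysis

We first show that (A1)–(A3) are necessary.

**Lemma 3.1.** *If a shape $K$ has property (B) on test problems with at most two pairs, then (6) holds with $c_j>0$ and $p_j>0$ for $j=1,2$.*

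*Proof.* By symmetry, it suffices to treat $\kappa=\kappa_1$. We drop the index and exclude all other possibilities.

Suppose first that $\kappa\equiv0$ or $cp<0$. Then $\kappa$ is concave for large $t$. For a large $t_0$, the function $-a+\kappa'(t_0)b$ has the local minimizer $\epsilon(\kappa(t_0),t_0)$ on $\epsilon K$. These points tend to the origin, which is not B-stationary.

Suppose next that $p=0$, so that $\kappa(t)=c+O(t^{-\eta})$ for some $\eta>0$. Take $f=-a(1+b/c)+b^N$, which decreases in $a$ near the origin. Substitute $a=A(\epsilon,b)$ and $b=sy$, where $s=\epsilon^{1/(N-1)}$. If the integer $N$ is large, then $s/\epsilon\to\infty$ and

$$f=-c\epsilon+s^N\big(y^N-y+o(1)\big),$$

locally uniformly in $y>0$. Since $y^N-y$ has a strict minimizer in $(0,\infty)$, we again obtain local minimizers tending to the origin, which is not B-stationary.

Finally, suppose that $c<0$ and $p<0$. The function $\ell(t)=\min\{a:(a,t)\in K,\ |a|\le t\}$ satisfies $\ell\le\kappa$. Hence $\ell(t)\sim-c't^{\eta}$ with $c'>0$ and $0<\eta<1$, and $c_0=\lim_{t\to\infty}|\kappa(t)|t^{-\eta}$ lies in $[0,c']$. Take

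$$f=-a_1+2a_2+(b_1-b_2)^2+b_1^4.$$

Substitute $a_1=\epsilon\kappa(b_1/\epsilon)$, $a_2=\epsilon\ell(b_2/\epsilon)$ and $b_i=sy_i$, where $s^{4-\eta}=\epsilon^{1-\eta}$. Then $s\to0$, $s/\epsilon\to\infty$, and

$$s^{-4}f=c_0y_1^\eta-2c'y_2^\eta+y_1^4+s^{-2}(y_1-y_2)^2+o(1),$$

locally uniformly in $y_1,y_2>0$. The function $y^4-(2c'-c_0)y^\eta$ has a unique minimizer $y^*>0$. Therefore the minimizers of $s^{-4}f$ over a small square centered at $(y^*,y^*)$ tend to its center. They give local minimizers of (3) tending to the origin, which is not B-stationary. □

The next lemma is the main construction. If the relaxation changes the value of some problem by much more than the width of an arm, then that change can hold an additional pair near a point that is not B-stationary.

**Lemma 3.2.** *Let $\kappa_j(t)\sim ct^{-p}$ with $c,p>0$ for $j=1$ or $j=2$. Suppose that the relaxations of a test problem with objective $E$ have a convergent sequence of local minimizers $x^k$, with parameters $\epsilon_k\downarrow0$, such that*

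$$E(x^k)\to0,\qquad |E(x^k)|\ge\epsilon_k^{\,q}\quad\text{for some } q\in(0,1+p). \tag{7}$$

*Then property (B) fails for a test problem with one more pair.*

*Proof.* We may assume that $j=1$ and that the numbers $E_k=E(x^k)$ have a common sign $\varsigma$. Choose an integer $N>q+1$ with

$$q\,\frac{N+p}{N-1}<1+p. \tag{8}$$

Add a new pair $(a,b)$ and put

$$f(a,b,x)=-a+b^N+(1-\varsigma b)E(x).$$

For $|b|<1$ and feasible $x$ near $x^k$, we have

$$f(a,b,x)\ge f(a,b,x^k)=E_k-a+b^N-|E_k|\,b.$$

Let $s_k=|E_k|^{1/(N-1)}$. By (7) and (8), we have $s_k\to0$, $s_k/\epsilon_k\to\infty$, and

$$A(\epsilon_k,s_ky)=O(\epsilon_k^{1+p}s_k^{-p})=o(s_k^N),$$

locally uniformly in $y>0$. Substituting $a=A(\epsilon_k,b)$ and $b=s_ky$ gives

$$f(a,b,x^k)=E_k+s_k^N\big(y^N-y+o(1)\big).$$

Thus the relaxed problems have local minimizers $(a^k,b^k,x^k)$ with $(a^k,b^k)\to0$. At the limit, the new pair is biactive and $\partial f/\partial a=-1$. Hence the limit is not B-stationary. □

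**Theorem 3.1.** *If a shape $K$ has property (B) on test problems with at most three pairs, then (A1)–(A3) hold.*

*Proof.* By Lemma 3.1, we can apply Lemma 3.2 with $p=\max\{p_1,p_2\}>0$. We first claim that

$$x_0\text{ is a local minimizer of } d^Tx\text{ on }K\quad\Longrightarrow\quad d\ge0,\ \ d^Tx_0=0. \tag{9}$$

Indeed, $\epsilon x_0$ is then a local minimizer on $\epsilon K$. Property (B) gives $d\ge0$. If $d^Tx_0\ne0$, then (7) holds for any $q\in(1,1+p)$, which is impossible.

*Step 1: $K\subset\mathbb R^2_+$.* Suppose that $K$ has a point with $a<0$. Minimize $E=a+b^2$ over the intersection of $\epsilon K$ with the closed unit disc. The minimum is at most $-c\epsilon$ for some $c>0$ and all small $\epsilon$. Since $E>0$ on $\mathcal C\setminus\{0\}$, the minimizers tend to $0$ and are local minimizers on $\epsilon K$. This contradicts Lemma 3.2. Points with $b<0$ are excluded in the same way.

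*Step 2: (A3) holds.* By Lemma 3.1, $K$ has a point with $a,b>0$. The argument of Step 1, applied to $E=-ab+a^4+b^4$, gives local minimizers tending to $0$ with values at most $-c\epsilon^2$. Lemma 3.2 therefore forces $p\le1$.

Next, consider the test problem with objective $-a$ and the single pair $(a,1)$. Its relaxation has the local minimizer

$$\zeta(\epsilon)=A(\epsilon,1)\sim c_1\epsilon^{1+p_1}. \tag{10}$$

Lemma 3.2 forces $p_1\ge p$. By symmetry, $p_1=p_2=p$.

*Step 3: $\mathcal C\subset K$.* Suppose that $(0,b_0)\notin K$ for some $b_0>0$. Then there is $\delta>0$ such that $(a,b_0)\in K$ implies $a\ge\delta$. Since $\kappa_1(t)\to0$, the set $K$ has a point with $a<\delta$ and $b>b_0$. For small $\eta>0$, the minimum of $a+\eta(b-b_0)$ on $K\cap\{b\ge b_0\}$ is therefore less than $\delta$. It is attained, necessarily at a point with $b>b_0$. This contradicts (9) with $d=(1,\eta)$. Symmetry and closedness now give (A1).

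*Step 4: convexity.* By (A1), each component $U$ of $\mathbb R^2_+\setminus K$ is an open subset of the open quadrant, and $\partial U\subset K$. Suppose that $U$ is not convex. Take two points of $U$ whose segment leaves $U$, and join them by a polygonal path in $U$ with the fewest edges. Three consecutive vertices form a triangle with two sides in $U$ and a point of $K$ on the third side.

Prolonging the first two sides slightly, we obtain a triangle $T$ with two sides in $U$ and a point of $K$ in its interior. The distance from the line through the third side is affine on $T$, and its maximum on $K\cap T$ is attained at an interior point $x_0$ of $T$. Thus a nonzero linear function has a local minimizer $x_0>0$ on $K$. This contradicts (9).

*Step 5: curvature.* Suppose that the curvature of $\partial U$ is not bounded away from zero on some bounded set. Since $\partial U$ is semialgebraic, the curvature tends to zero along an arc ending at some $x_0\in\partial U$. In an orthonormal frame $(\tau,\nu)$, with $\nu$ pointing to the side of $U$, this arc is

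$$x_0+t\tau+\phi(t)\nu,\qquad 0\le t<t_0,$$

where $\phi(0)=\phi'(0+)=\phi''(0+)=0$. The Puiseux expansion gives $\phi(t)=O(t^\rho)$ for some $\rho>2$.

We use (10) to hold a pair very close to $\epsilon x_0$ on this arc. Since $\zeta$ is semialgebraic, there is a nonzero polynomial $\Pi$ such that

$$\Pi(\epsilon\tau^Tx_0,\zeta(\epsilon))=0$$

for all small $\epsilon$. Choose $\Pi$ of least degree in its first argument. This degree is positive because $\zeta$ is not constant. By minimality, $\partial_1\Pi$ does not vanish identically along the curve near $\epsilon=0$. Hence its modulus there is at least $\epsilon^L$ for some $L>0$ and all small $\epsilon$.

Consider the test problem with the pairs $x\in\mathbb R^2$ and $(a,1)$ and the objective

$$E(x,a)=-a-\nu^Tx+\Pi(\tau^Tx-a^N,a)^2.$$

Since $\Pi(0,0)=0$, this function decreases in $a$ near the origin. It also decreases in the direction $\nu$. Substitute

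$$a=\zeta,\qquad x=\epsilon\big(x_0+t\tau+\phi(t)\nu\big),\qquad \epsilon t=\zeta^N(1+y),\qquad |y|\le\tfrac12 .$$

We obtain

$$E=-\zeta-\epsilon\nu^Tx_0+\Pi(\epsilon\tau^Tx_0+\zeta^Ny,\zeta)^2+O(\epsilon^{1-\rho}\zeta^{N\rho}). \tag{11}$$

The square vanishes at $y=0$. For large $N$, Taylor's formula shows that it is at least $\epsilon^{2L}\zeta^{2N}/16$ at $y=\pm\frac12$. Since $\rho>2$, this dominates the error term in (11) when $N$ is large enough. The minimum over $|y|\le\frac12$ is then attained in the interior.

We have found local minimizers that tend to the origin and have values $-\epsilon\nu^Tx_0+o(\epsilon)$. Since $\nabla_xE(0)=-\nu$, property (B) gives $\nu\le0$. For any $x\in U$, convexity then gives $\nu^Tx_0\le\nu^Tx<0$. Thus (7) holds for $q\in(1,1+p)$, and Lemma 3.2 yields a counterexample with three pairs. This contradiction proves (A2). □

We turn to sufficiency.

**Lemma 3.3.** *Let a shape $K$ satisfy (A1)–(A3).*

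(a) *For large $t$, we have $\{a:(a,t)\in K,\ |a|\le t\}=[0,\kappa_1(t)]$, and likewise for the other arm.*

(b) *For each bounded set $X\subset K$, there is $R>0$ with the following property. If an open disc of radius greater than $R$ has $x\in X$ on its boundary and misses $K$ near $x$, then it misses $\mathbb R^2_+$ near $x$.*

*Proof.* (a) Suppose that $0<a_0<\kappa_1(t_0)$ and $(a_0,t_0)\notin K$. There are finitely many components, so for large $t_0$ this point lies in an unbounded one. That component is open and convex, and hence contains a ray from $(a_0,t_0)$ with a nonnegative direction. Along the ray, $a-\kappa_1(b)$ changes from negative to positive. So the ray meets $K$, a contradiction.

(b) The part of the disc near $x$ is connected and misses $\mathcal C$. It therefore lies outside $\mathbb R^2_+$ or in one component $U$. In the second case, $\partial U$ is locally the graph of a convex function $\phi\ge0$ over the tangent line of the disc at $x$. If the disc has radius $R'$, then $\phi(t)\le t^2/(2R')+o(t^2)$. On the other hand, (A2) gives $\phi(t)\ge ct^2/2$, with $c>0$ depending only on $X$. Hence $R=1/c$ has the required property. □

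**Theorem 3.2.** *A shape $K$ has property (B) if and only if it satisfies (A1)–(A3).*

*Proof.* Necessity follows from Theorem 3.1. Assume (A1)–(A3), and let $\bar z$ be as in Definition 2.1.

By the MPEC-LICQ, there are analytic coordinates near $\bar z=0$ that include all components of $g,h,G,H$ vanishing at $\bar z$. We write $a_i,b_i$ for the coordinates given by $G_i,H_i$. The set of $(\epsilon,z)$ near $(0,0)$ such that $\epsilon>0$ and $z$ is a local minimizer of (3) is globally subanalytic. By curve selection, there are local minimizers $z(\epsilon)\to0$, defined for all small $\epsilon>0$ and given by Puiseux series.

*Step 1: removal of the pairs that are not biactive.* Suppose, for example, that $G_j(0)=0<H_j(0)$. By Lemma 3.3(a), the constraint on this pair is locally $0\le a_j\le A(\epsilon,H_j(z))$. Define $\vartheta_j(\epsilon)\in[0,1]$ by requiring that $z(\epsilon)$ satisfy

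$$a_j=\vartheta_j(\epsilon)A(\epsilon,H_j(z)). \tag{12}$$

Impose (12), or its counterpart for $b_j$, on all pairs that are not biactive. For a suitable $M$, the right-hand side is $\epsilon^{1+p}$ times an analytic function of $(\epsilon^{1/M},z)$. The implicit function theorem allows us to eliminate these coordinates.

Keep the name $z$ for the remaining coordinates. The objective becomes

$$f_\epsilon(z)=f_0(z)+\epsilon^{1+p}S(\epsilon^{1/M},z), \tag{13}$$

where $S$ is analytic and $f_0$ is $f$ with the eliminated coordinates set to zero. The point $z(\epsilon)$ is a local minimizer of $f_\epsilon$ under the remaining constraints, which act on separate coordinates or pairs of coordinates. Put $\pi(\epsilon)=\nabla f_\epsilon(z(\epsilon))$. Then $\pi(\epsilon)\to\nabla f_0(0)$.

*Step 2: the biactive pairs.* Write $x_i=(a_i,b_i)$, and let $\pi_i=(\pi_i^a,\pi_i^b)$ be the corresponding part of $\pi$. Call the pair *central* if $x_i(\epsilon)=O(\epsilon)$. Otherwise $x_i(\epsilon)/\epsilon$ tends to infinity in one arm. The two arms are treated alike, so we take $b_i/\epsilon\to\infty$. Call such a pair *tight* if $a_i=A(\epsilon,b_i)$ for all small $\epsilon$, and *slack* if $a_i<A(\epsilon,b_i)$ for all small $\epsilon$. Every biactive pair has one of these three types.

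For a slack pair, local minimality gives $\pi_i^a\ge0$ and $\pi_i^b=0$. For a tight pair, it gives

$$\pi_i^a=-w_i,\qquad \pi_i^b=w_i\,\kappa_1'(b_i/\epsilon),\qquad w_i\ge0. \tag{14}$$

For a central pair, we claim that

$$\pi_i=O(\epsilon),\qquad\text{or}\qquad \pi_i\ge0\ \text{ and }\ \pi_i^aa_i\equiv\pi_i^bb_i\equiv0. \tag{15}$$

Let $\Lambda>0$ bound $\|\nabla^2f_\epsilon\|$ near $0$. Moving $x_i$ slightly into the open disc with center $x_i-\pi_i/\Lambda$ and radius $\|\pi_i\|/\Lambda$ decreases $f_\epsilon$. So this disc misses $\epsilon K$ near $x_i$. If $\pi_i$ is not $O(\epsilon)$, then $\|\pi_i\|/\epsilon\to\infty$, and the disc misses $\mathbb R^2_+$ near $x_i$ by Lemma 3.3(b). This gives the second alternative in (15).

The components of $\pi$ belonging to $g$ are nonpositive, and those belonging to unconstrained coordinates vanish. By (4), (14) and (15), it remains to prove that $w_i\to0$ for each tight pair.

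*Step 3: comparison of neighboring parameters.* For $\theta$ near $\epsilon$, obtain $Z(\epsilon,\theta)$ from $z(\theta)$ by the following changes:

- for each central pair, replace $x_i(\theta)$ by $(\epsilon/\theta)x_i(\theta)$;
- for each tight pair, replace $a_i(\theta)$ by $A(\epsilon,b_i(\theta))$.

Then $Z(\epsilon,\epsilon)=z(\epsilon)$, and $Z(\epsilon,\theta)$ is feasible for the parameter $\epsilon$ when $\theta$ is close to $\epsilon$. Hence $F(\epsilon,\theta)=f_\epsilon(Z(\epsilon,\theta))$ has a local minimum in $\theta$ at $\theta=\epsilon$.

Write $D_\epsilon=\epsilon\partial_\epsilon$ and $D_\theta=\theta\partial_\theta$. Differentiating $D_\theta F=0$ along the diagonal $\theta=\epsilon$ gives

$$D_\theta D_\epsilon F=-D_\theta^2F\le0. \tag{16}$$

On the diagonal, put $e=D_\epsilon Z$ and $\tilde e=D_\theta D_\epsilon Z$, so that $D_\theta Z=Dz-e$. By the chain rule and (13),

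$$D_\theta D_\epsilon F=e^TD\pi+\pi^T\tilde e-e^T\nabla^2f_\epsilon\,e+O(\epsilon^{1+p}). \tag{17}$$

Only the changed coordinates contribute to $e$ and $\tilde e$.

For a central pair, $e_i=x_i$ and $\tilde e_i=Dx_i-x_i$ are $O(\epsilon)$. Under the first alternative in (15), the contribution of this pair to $e^TD\pi+\pi^T\tilde e$ is $O(\epsilon^2)$ by (5). Under the second it is zero, because one factor of each product in (15) vanishes identically.

For a tight pair, let $\beta_i>0$ be the order of $b_i$, and put $t=b_i/\epsilon$. By (5) and (6), the components belonging to $a_i$ are

$$\begin{aligned}
e_i&=\epsilon\big(\kappa_1(t)-t\kappa_1'(t)\big)=(1+p+o(1))\,a_i,\\
\tilde e_i&=-\epsilon t^2\kappa_1''(t)\,\frac{Db_i}{b_i}=-\big(p(1+p)\beta_i+o(1)\big)\,a_i.
\end{aligned}$$

Since $a_i=o(\epsilon)$, we have $e=O(\epsilon)$ altogether. A tight pair with $w_i\equiv0$ contributes nothing to $e^TD\pi+\pi^T\tilde e$. Otherwise, let $\omega_i$ be the order of $w_i$. The contribution is then $(1+p)(p\beta_i-\omega_i+o(1))w_ia_i$.

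Since $p\le1$, we have $\epsilon^2=O(\epsilon^{1+p})$. It follows from (16) and (17) that

$$\sum_{i\ \text{tight},\ w_i\not\equiv0}\big(p\beta_i-\omega_i+o(1)\big)\,w_ia_i\le O(\epsilon^{1+p}). \tag{18}$$

Each product $w_ia_i$ in this sum is positive and has order $1+p-(p\beta_i-\omega_i)$.

Suppose that $\chi=\max_i(p\beta_i-\omega_i)>0$. The terms attaining this maximum dominate the sum, and their coefficients are positive. So the left-hand side of (18) is asymptotic to a positive multiple of $\epsilon^{1+p-\chi}$, which is impossible. Therefore $\omega_i\ge p\beta_i>0$ for every term. Thus $w_i\to0$ for all tight pairs, and $\bar z$ is B-stationary. □

## 4 Application to Known Schemes

**Corollary 4.1.** *Among the following shapes, only the first has property (B).*

| Scheme | Shape | A condition that fails |
|---|---|---|
| Scholtes [2] | $a,b\ge0,\ ab\le1$ | none |
| Lin–Fukushima [1] | $ab\le1,\ (a+1)(b+1)\ge1$ | (A1) |
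| Smoothing [3] | $a,b>0,\ ab=1$ | (A1) |
| Kadrani et al. [4] | $a,b\ge-1,\ (a-1)(b-1)\le0$ | (A1) |
| Steffensen–Ulbrich [5] | $a,b\ge0,\ a+b\le\varphi(a-b)$ | (A3) |
| Kanzow–Schwartz [6] | $a,b\ge0,\ \min\{a,b\}\le1$ | (A3) |

*Here $\varphi$ is a semialgebraic regularizing function with $\varphi(t)=|t|$ for $|t|\ge1$. Moreover, for rational $p>0$, the closure of $\{a,b>0:\ ab(a+b)^{p-1}\le1\}$ has property (B) if and only if $p\le1$.*

*Proof.* The entries of the table follow by inspection. The last shape satisfies (A1), and $\kappa_j(t)\sim t^{-p}$. The function $(ab(a+b)^{p-1})^{1/(1+p)}$ is homogeneous of degree one. On $a+b=1$ it equals $(a(1-a))^{1/(1+p)}$, whose second derivative is negative. Hence this function is concave and its level curves have nonzero curvature, which gives (A2). Now apply Theorem 3.2. □

For the relaxation (2), the failure occurs even with a strictly convex quadratic objective and nondegenerate local minimizers.

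**Example 4.1.** Consider the test problem with two pairs and

$$f=-a_1+5a_2+\tfrac12(a_1^2+a_2^2)+\tfrac12(3b_1^2-8b_1b_2+9b_2^2).$$

Make the first inequality in (2) active for the first pair, and the second inequality active for the second pair. That is, put $a_1=\epsilon^2/b_1$ and $a_2=-\epsilon+\epsilon^2/(b_2+\epsilon)$. With $b_i=\epsilon^{2/3}y_i$, the function $\epsilon^{-4/3}(f+5\epsilon)$ is analytic in $(\epsilon^{1/3},y)$ near $\epsilon=0$, $y=(1,1)$. At $\epsilon=0$ it equals

$$-\frac1{y_1}+\frac5{y_2}+\tfrac12(3y_1^2-8y_1y_2+9y_2^2).$$

At $y=(1,1)$, its gradient vanishes and its Hessian $\begin{pmatrix}1&-4\\-4&19\end{pmatrix}$ is positive definite. The implicit function theorem gives strict local minimizers of the relaxed problems for all small $\epsilon$. Their multipliers $(1-a_1)/b_1$ and $(5+a_2)/(b_2+\epsilon)$ are positive, and the Hessian of the Lagrangian is positive definite on the tangent space. Their limit is the origin, which is not B-stationary.

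Thus the hypothesis of [1, Theorem 3.5] cannot be replaced by positive definiteness on the tangent spaces. The two constraints enter the Lagrangian with opposite signs, and the positive curvature of one conceals the negative curvature of the other.

A smooth boundary can be retained if the two inequalities use different scales. Consider

$$ab\le\epsilon^2,\qquad a+b+2\sigma\ge\sqrt{(a-b)^2+4\sigma^2}. \tag{19}$$

The second inequality means that $a+\sigma>0$ and $(a+\sigma)(b+\sigma)\ge\sigma^2$. The two constraints are smooth and are never active together. For $\sigma=\epsilon$, they describe the same set as (2).

**Theorem 4.1.** *Let $\sigma=\epsilon^r$, where $r\ge1$ is rational. The relaxation (19) has property (B) if and only if $r\ge2$.*

*Proof.* Let $r<2$. The relaxation of the test problem with objective $a$ and the pair $(a,1)$ has the minimizer $a=-\sigma/(1+\sigma)$. So (7) holds with $p=1$ and any $q\in(r,2)$. For the added pair, the proof of Lemma 3.2 uses only the boundary $a=A(\epsilon,b)$, which here is $a=\epsilon^2/b$. That proof therefore shows that (B) fails.

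Let $r\ge2$. We follow the proof of Theorem 3.2 with $p=1$. For a pair with $G_j(\bar z)=0<H_j(\bar z)$, the constraint is locally

$$-\sigma+\frac{\sigma^2}{H_j(z)+\sigma}\le a_j\le\frac{\epsilon^2}{H_j(z)}.$$

Both bounds are $\epsilon^2$ times analytic functions of $(\epsilon^{1/M},z)$. Using their convex combination in (12), we again obtain (13).

Each biactive pair stays, for all small $\epsilon$, in the interior of (19) or on one of its two boundary curves. For an interior pair, we have $\pi_i=0$, and we leave the pair unchanged in $Z$. Near a point with $ab=\epsilon^2$, the set (19) coincides with the Scholtes set. Such a pair is central or tight and is treated as before.

It remains to consider a pair at which the second inequality is active. Local minimality gives $\pi_i\ge0$. Put $d=a_i-b_i$ and $\phi(t)=\sqrt{t^2+4}-2$, and define this pair in $Z(\epsilon,\theta)$ by

$$a_i-b_i=d(\theta),\qquad a_i+b_i=\sigma\,\phi\big(d(\theta)/\sigma\big),\qquad \sigma=\epsilon^r.$$

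This choice is feasible. The functions $\phi(t)-t\phi'(t)$ and $t^2\phi''(t)$ are bounded, so (5) gives $e_i=O(\sigma)$ and $\tilde e_i=O(\sigma)$. Since $\pi$ and $D\pi$ are bounded, such a pair contributes $O(\sigma)=O(\epsilon^2)$ to (17). Hence (18) remains valid, and the conclusion follows as before. □

## 5 Concluding Remarks

Analyticity in Definition 2.1 cannot be weakened to infinite differentiability, for any shape. Take one pair and $f=-a+e^{-1/b^2}\sin(1/b)$, extended smoothly to $b=0$. Problem (1) then has strict local minimizers $(0,b_j)$ with $b_j\downarrow0$. Each is a limit of local minimizers of (3), so a diagonal sequence tends to the origin, which is not B-stationary.

It also matters that all pairs are relaxed at the same rate. If the Scholtes relaxation is used with $ab\le\epsilon^2$ for one pair and $ab\le\epsilon^r$, $0<r<2$, for another, then (10) and the proof of Lemma 3.2 give a counterexample.

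Our results concern local minimizers, which need not be strict, and limits satisfying the MPEC-LICQ. Theorem 4.1 shows that (A1) is no longer necessary without scale invariance. We have not characterized property (B) for general families of that kind.
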